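# Compressive phase retrieval with un-trained neural networks: Gradient descent succeeds from a random start

Claude

*Autonomous unpublished manuscript*

**Abstract.** Un-trained convolutional networks are widely used to reconstruct images from phaseless measurements. The weights are drawn at random and then fitted to the observed magnitudes by gradient descent. Existing guarantees do not explain this practice, since they assume a starting point that is already close to the unknown image. In this paper we prove a global guarantee. We show that randomly initialized gradient descent on a wide two-layer convolutional generator, run to convergence without regularization, recovers a smooth image from far fewer magnitudes than pixels. For real or complex Gaussian measurements the error has the minimax optimal order, even compared with estimators that are given the phases. For images without large peaks, the same rate holds up to logarithmic factors when the measurements are an arbitrary subset of a single coded diffraction pattern.

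## 1 Introduction

A convolutional network that has seen no training data can serve as an image prior [UVL18, HH19]. This is especially useful in coherent imaging, where detectors record only magnitudes and ground-truth images are scarce. Un-trained networks perform well in this setting [JH19, BH+20, WB+20].

The theory is much less complete. Jagatap and Hegde [JH19] introduced un-trained priors for compressive phase retrieval and proved *local* convergence of a projected gradient method. They noted that a global guarantee would need an initialization scheme, and observed that random weights suffice in their experiments. To our knowledge, it has remained open whether a randomly initialized un-trained network provably solves compressive phase retrieval.

There are two obstacles. First, the loss has saddle points orthogonal to the signal, and a random start lies close to them. Second, an over-parameterized network can fit *every* assignment of phases to the measurements, so most global minimizers are useless.

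### 1.1 Phase retrieval with un-trained neural networks

We wish to recover $x^*\in\mathbb R^n$ from $y=|Ax^*|\in\mathbb R^m$, where $m\ll n$. The error is measured by $\operatorname{dist}(x,x^*)=\min_\pm\|x\pm x^*\|$. We consider two models.

- **Gaussian measurements.** The entries of $\sqrt m A$ are independent standard real Gaussians, or independent standard complex Gaussians.
- **One coded diffraction pattern.** Here $A=m^{-1/2}F\operatorname{diag}(\zeta)$. The matrix $F$ consists of any $m$ fixed rows of the unnormalized discrete Fourier transform, and the mask $\zeta$ is standard complex Gaussian.

Let $G(\theta)$ be a generator with Jacobian $\mathcal J(\theta)$, and let $L(x)=\frac12\||Ax|-y\|^2$. Gradient descent on $L(G(\theta))$ is
$$\theta_{t+1}=\theta_t-\eta\,\mathcal J(\theta_t)^Tg(G(\theta_t)),\qquad g(x)=\operatorname{Re}A^*\big(Ax-y\odot\operatorname{ph}(Ax)\big),\tag{1}$$
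where $\operatorname{ph}(z)=z/|z|$ entrywise and $\operatorname{ph}(0)=1$. We start from $\theta_0=\omega\tilde\theta$, with $\tilde\theta$ standard Gaussian. The scale $\omega>0$ is fixed by
$$\|G(\theta_0)\|=h_0\|y\|,\qquad h_0=2/\pi\ \text{ for real }A,\qquad h_0=\pi/4\ \text{ for complex }A.\tag{2}$$
The initialization therefore uses the data only through $\|y\|$.

### 1.2 Contributions

- We prove that (1) converges to a good estimate. Consider a $d$-dimensional image of smoothness $s$ with about $p$ significant frequencies. With $m$ Gaussian measurements, the relative error at convergence is $O((p/m)^{s/d})$, which is optimal. For nonnegative images without large peaks this holds as soon as $m\gtrsim p$. For arbitrary signals it holds once $m$ exceeds a polynomial in $p$.
- We prove the same rate, up to logarithmic factors, for a subsampled coded diffraction pattern. For nonnegative images without large peaks, it holds once $m\gtrsim p^2\operatorname{polylog}n$.
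- Both results follow from a deterministic theorem that applies to any generator with a slowly varying Jacobian. Its main step bounds the distance that the weights travel while escaping the saddle points. This bound does not depend on how weak the initial correlation is.

Section 2 describes the generator. Section 3 treats linear generators, and Section 4 contains the main results. We then discuss related work and sketch the argument. The proofs are in the appendix.

## 2 Convolutional generators

An image has $n=N^d$ pixels $\tau\in N^{-1}\mathbb Z^d\cap[-\frac12,\frac12)^d$, with periodic boundary. Its frequencies are $\xi\in\mathbb Z^d\cap[-\frac N2,\frac N2)^d$. We use the two-layer deep decoder of [HH19, HS20a],
$$G(\theta)=\frac1{\sqrt k}\sum_{i=1}^k(-1)^i\operatorname{ReLU}(U\theta^i),\qquad\theta=(\theta^1,\dots,\theta^k)\in\mathbb R^{nk},$$
with an even number $k$ of channels and the convention $\operatorname{ReLU}'(0)=0$. The matrix $U$ is a fixed circular convolution with $\|U\|_F=1$.

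We assume that the autocorrelation $\chi(\tau)=n(UU^T)_{0,\tau}$ of the filter satisfies, for some $b\ge1$,
$$\chi(\tau)\ge1-b|\tau|^2,\qquad|\chi(\tau)|\le1-|\tau|^2/b.\tag{3}$$
This holds, with $b$ independent of $N$, for the triangular (bilinear) filter whose width is a fixed fraction, at most one half, of the side of the image.

## 3 Phase retrieval with over-parameterized linear generators

We begin with $G(\theta)=J\theta$. Let $\Sigma=JJ^T$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$ and orthonormal eigenvectors $w_i$. Normalize $\|x^*\|=1$, and let $u=G(\theta_0)/\|G(\theta_0)\|$. For $0\le j<n$ define
$$\rho_j=\lambda_{j+1}+\frac1m\sum_{i>j}\lambda_i,\qquad E_j(z)^2=\sum_i\frac{\rho_j\langle w_i,z\rangle^2}{\rho_j+\lambda_i},\qquad\varepsilon_j=E_j(x^*)+E_j(u).\tag{4}$$
Roughly, $E_j(z)$ is the norm of the part of $z$ that lies on eigenvalues below $\rho_j$.

**Theorem 1.** *There are numerical constants $c,C$ such that the following holds. Let $A$ be real or complex Gaussian with $m\le n/16$. Let $u$ be independent of $A$ with $|\langle u,x^*\rangle|\ge\alpha>0$, and assume (2). Put*
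$$j_1=\lfloor c\alpha^7m\rfloor,\qquad j_2=\lfloor cm\rfloor,\qquad\kappa=\rho_{j_2}/\lambda_{16m}.$$
*Suppose that $\varepsilon_{j_1}\le c\alpha^3$, $\sqrt\kappa\,\varepsilon_{j_2}\le c$ and $\eta\le c/\rho_0$. With probability at least $1-Ce^{-c\alpha^6m}$, the iterates (1) converge to a point $\theta_\infty$ of zero loss, and*
$$\operatorname{dist}(G(\theta_\infty),x^*)\le C\sqrt\kappa\,\varepsilon_{j_2}.$$

The initial correlation $\alpha$ affects how many measurements are needed, but it does not enter the error bound.

As an example, let $\lambda_i\asymp i^{-a}$ with $a>1$. Then $\kappa=O(1)$ and $E_{j_2}(x^*)^2\lesssim m^{-a}\,x^{*T}\Sigma^{-1}x^*$. This is the optimal order for recovery on an ellipsoid from *linear* measurements [HK+21].

## 4 Main results for phase retrieval with convolutional generators

Let $\hat x$ be the unitary Fourier transform of $x^*/\|x^*\|$. For $0<s\le1$, we call $x^*$ *$(s,p)$-smooth* if
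$$\sum_\xi(1+|\xi|)^{2s}|\hat x(\xi)|^2\le p^{2s/d}.$$
A combination of the $p$ lowest frequencies is $(1,O(p))$-smooth. Images with edges are covered by $s<1/2$.

We also use the low-frequency content and the peak ratio of $x^*$:
$$\mu=\sum_\xi(1+|\xi|)^{-d-3}|\hat x(\xi)|^2,\qquad B=\frac{n\|x^*\|_\infty^2}{\|x^*\|^2}.$$

**Theorem 2.** *Fix $d,b,s$ and $\delta\in(0,1)$. There are constants $c,C$, depending only on these parameters, such that the following holds. Let $x^*\ne0$ be $(s,p)$-smooth, and put $\bar p=p\,\mu^{-5d/s}$. Run (1) from the random initialization (2), on a generator that satisfies (3) and has $k\ge Cn^{15}$ channels. In each case below, with probability at least $1-\delta$, the loss tends to zero geometrically, the iterates converge, and the stated bound holds.*

*(a) If $A$ is real or complex Gaussian, $C\bar p\le m\le n/16$ and $\eta\le c$, then*
$$\operatorname{dist}(G(\theta_\infty),x^*)\le C\,(p/m)^{s/d}\,\|x^*\|.$$

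*(b) If $A$ is a coded diffraction matrix, $C(B\log n)^C\bar p^{\,2}\le m\le cn/\log^2n$ and $\eta\le c/\log^8n$, then*
$$\operatorname{dist}(G(\theta_\infty),x^*)\le C(B\log n)^C\,(p/m)^{s/d}\,\|x^*\|.$$

The algorithm does not know $p$, $\mu$ or $B$, and it has no stopping rule.

If $x^*$ is nonnegative, the inequality $\|x^*\|^2\le\|x^*\|_\infty\|x^*\|_1$ gives $\mu\ge|\hat x(0)|^2\ge1/B$. Hence $\bar p=O(p)$ for nonnegative images with bounded peak ratio. For any signal, Jensen's inequality gives $\mu\ge p^{-1-3/d}$, so $\bar p$ is at most polynomial in $p$.

### 4.1 Optimality and scope

The rate cannot be improved, even if the phases are revealed.

**Proposition 1.** *Let $2^{d/(2s)}\le p\le m<n/4$. For any distribution of $A\in\mathbb C^{m\times n}$ and any estimator based on $(A,Ax^*)$, there is a unit $(s,p)$-smooth signal with $\mu\ge3/4$ for which the error is at least $c_d(p/m)^{s/d}$ with probability at least $1/4$.*

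Theorem 2 concerns noiseless measurements and wide two-layer networks, and it relies on the normalization (2). We have not optimized the width. We also do not claim that the dependence on $\mu$, or the quadratic threshold in (b), is necessary.

## 5 Related literature

The closest work is [JH19]. It treats Gaussian measurements and under-parameterized networks. It assumes a start near $x^*$ and a projection onto the range of the network at each step. Theorem 2 needs neither a warm start nor a projection. Buskulic, Fadili and Quéau [BFQ24] study un-trained networks with smooth nonlinear forward maps, and their recovery bound assumes restricted injectivity. The global results of [HLV18] optimize the input of a fixed generator whose range contains the signal.

Without a prior, random initialization is known to succeed when $m$ is at least of order $n$, up to logarithms [CCFM19, KJ+26]. Braun et al. [BLMI25] analyze phase retrieval under a power-law covariance, which corresponds to a linear generator. Their results concern gradient flow on the population intensity loss. Theorem 1 is a finite-sample counterpart for the amplitude loss, in the regime where the data are interpolated.

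Coded diffraction was analyzed in [CLS15]. Recent work [CJWX26] establishes a benign landscape for a lifted loss from $O(\log n)$ full patterns. The convolutional model of [QZEW20] amounts to one full pattern of a band-limited signal, and is solved there from a spectral initialization.

Several of our tools are known.

- The kernel of the decoder was computed by Heckel and Soltanolkotabi [HS20a]. In [HS20b] they use the decay of its spectrum, together with the sketching bounds of [HMT11], to show that linear measurements need no early stopping. We use the same split into leading and trailing eigenspaces, which also appears in [HK+21, BLLT20].
- Deriving path lengths from gradient inequalities goes back to Łojasiewicz. See [OS19] for its use with over-parameterized models.
- Passing from closeness of values to closeness of subgradients is used for phase retrieval in [DDP20].
- Bounds on the energy of small row subsets are used in [CJWX26].
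- The fact that nonnegative images correlate with the constant image is exploited in [BR17].

## 6 Proof sketch

Suppose that the weights have moved by at most $D$. Then the current image lies within about $\sqrt{\rho_j}D$ of the leading $j$-dimensional eigenspace, both before and after applying $A$. Phase retrieval is well posed on that eigenspace. The task is therefore to bound $D$ for all time. We do this in three stages.

**Escape.** The saddle points of the expected loss share one value $L_\perp$. By (2), the initial loss lies below $L_\perp$. In this region the gradient has norm at least of order $L\sqrt{L_\perp-L}/D$. Hence $\log D$ grows by at most a multiple of $\int dL/(L\sqrt{L_\perp-L})$, and this integral converges at $L_\perp$.

**Local descent.** Near $\pm x^*$, the loss is one-point convex up to an error of order $\rho_jD^2$. Over a time of order $1/\rho_j$, the distance $D$ grows by a constant factor, and the loss falls to order $\varepsilon_j^2$.

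**Interpolation.** The trailing eigenvalues give a Polyak–Łojasiewicz inequality that holds for every choice of phases. The remaining loss is small, so the remaining path is short. Some of the fitted phases may be wrong, but their effect on the image is bounded.

## Appendix A. The dynamics of gradient descent on the amplitude loss

Both generators are positively homogeneous, so we take $\|x^*\|=1$ throughout the appendices.

In all our models, each row of $\sqrt mA$ is a standard Gaussian vector. The expected loss is therefore
$$\bar L(x)=\tfrac12(1+\nu^2)-\nu h(a),\qquad\nu=\|x\|,\quad a=|\langle x,x^*\rangle|/\nu,$$
where $h(a)=\mathbb E|Z||Z'|$ for standard Gaussians with correlation $a$. It is classical that $h(a)$ equals $\frac2\pi(\sqrt{1-a^2}+a\arcsin a)$ in the real case and $\frac\pi4\,{}_2F_1(-\frac12,-\frac12;1;a^2)$ in the complex case. In both cases,
$$h(a)=\sum_{i\ge0}h_ia^{2i},\qquad h_i\ge0,\qquad\sum_ih_i=1,\qquad h_1\ge\pi/16,\qquad h(a)\ge a,$$
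with $h_0$ as in (2). Put $L_\perp=(1-h_0^2)/2$.

Fix any $\Sigma\succ0$ and use the notation (4). Let $V_j=\operatorname{span}(w_1,\dots,w_j)$, with orthogonal projector $P_j$, and let $\|z\|_\Sigma=\|\Sigma^{-1/2}z\|$. At level $j$, write $z^\flat=\Sigma(\Sigma+\rho_jI)^{-1}z$. Then
$$\|z-z^\flat\|^2+\rho_j\|z^\flat\|_\Sigma^2=E_j(z)^2.$$

The assumptions below involve parameters $\Lambda\ge2$, $\Delta>0$, $j_1\le j_2<n$ and $0<\lambda_*\le\rho_{j_2}$. We write $\beta=\Lambda\sqrt{\rho_0}$.

**Assumption 1 (Generator).** There is a matrix $J$ with $\Sigma/2\preceq JJ^T\preceq2\Sigma$ such that, for all $\theta,\theta'$ within distance $2\lambda_n^{-1/2}$ of $\theta_0$,
$$\|\mathcal J(\theta)-J\|\le\frac{\lambda_n}{16\beta},\qquad\|G(\theta)-G(\theta')-J(\theta-\theta')\|\le\frac{\lambda_n}{16\beta}\|\theta-\theta'\|.$$

**Assumption 2 (Measurements).**

(a) At each level $j\in\{0,j_1,j_2\}$, we have $\|A(I-P_j)\Sigma^{1/2}\|\le\Lambda\sqrt{\rho_j}$, and $\|A(z-z^\flat)\|\le\Lambda\|z-z^\flat\|$ for $z\in\{x^*,u\}$.

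(b) $|L(v)-\bar L(v)|\le\Delta$ for all $v\in V_{j_1}$ with $\|v\|\le5$.

(c) At most $m/\Lambda$ of the $y_i$ are below $\Lambda^{-2}m^{-1/2}$. Moreover, for all $v\in V_{j_2}$ and all index sets $S$ with $|S|\le2m/\Lambda$,
$$\|Av\|\le\Lambda\|v\|,\qquad\|(Av)_S\|\le\frac{\|v\|}{64},\qquad\big\|\operatorname{Re}\big(\overline{\operatorname{ph}(Ax^*)}\odot Av\big)\big\|\ge\frac{\|v\|}4.$$

(d) $\|\Sigma^{1/2}\operatorname{Re}A^*r\|^2\ge\lambda_*\|r\|^2$ for every vector $r$ over the field of $A$.

**Theorem 3.** *There is a numerical constant $C_0$ with the following property. Suppose that $G(\theta_0)=h_0\|y\|u$, where $\|u\|=1$ and $|\langle u,x^*\rangle|\ge\alpha>0$. Put $Q=\Lambda^{C_0}$, $\Delta=\alpha^3/Q$ and $\kappa=\rho_{j_2}/\lambda_*$. Suppose that Assumptions 1 and 2 hold and that*
$$\varepsilon_{j_1}\le\Delta/Q,\qquad\sqrt\kappa\,\varepsilon_{j_2}\le1/Q,\qquad0<\eta\le1/(8\beta^2).$$
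*Then $L(G(\theta_t))\le(1-\eta\lambda_*/4)^t$, the iterates converge, and $\operatorname{dist}(G(\theta_\infty),x^*)\le Q\sqrt\kappa\,\varepsilon_{j_2}$.*

In this appendix, $c$ and $C$ denote numerical constants that do not depend on $C_0$.

### A.1 Geometry of the loss

For complex numbers $z,q$ we have the elementary inequality
$$0\le|z+q|-|z|-\operatorname{Re}\big(\overline{\operatorname{ph}z}\,q\big)\le\min\Big\{2|q|,\frac{|q|^2}{2|z|}\Big\}.\tag{5}$$

**Lemma 1 (Expected loss).** *The function $\sqrt{2\bar L}$ is 1-Lipschitz, and $\operatorname{dist}(x,x^*)^2\le11\bar L(x)$. If $\bar L(x)\le L_\perp$, then $\frac15\le\|x\|\le2$, $\|\nabla\bar L(x)\|\le1$, and*
$$|\langle\nabla\bar L(x),x\rangle|+|\langle\nabla\bar L(x),x^*\rangle|\ge c\,\bar L(x)\sqrt{L_\perp-\bar L(x)},$$
$$\bar L(x+z)\ge\bar L(x)+\langle\nabla\bar L(x),z\rangle-C\|z\|^{3/2}\quad\text{for all }z.$$

*Proof.* The Lipschitz bound is the triangle inequality in $L^2$, and it implies the bound on the gradient. We may assume $\langle x,x^*\rangle\ge0$. Since $1-h\ge h_1(1-a)$,
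$$\bar L=\tfrac12(\nu-1)^2+\nu(1-h)\ge\tfrac{h_1}2\|x-x^*\|^2.$$

We also have $2\bar L=(\nu-h)^2+1-h^2$. Thus $\bar L\le L_\perp$ gives $|\nu-h|\le\sqrt{h^2-h_0^2}$, and so $h_0^2/2\le\nu\le2$.

The derivatives of $\bar L$ along $x/\nu$ and along $x^*-ax/\nu$ are $\nu-h$ and $-(1-a^2)h'(a)$. Note that $h'(a)\ge2h_1a$.

- If $a\le\frac12$, the second derivative has modulus at least $h_1a$, while $L_\perp-\bar L\le h-h_0\le a^2$.
- If $a>\frac12$, the two moduli sum to at least $(\nu-h)^2+h_1(1-h^2)\ge2h_1\bar L$.

This proves the first display.

For the second, apply (5) to the cross term of the loss, and bound the minimum in (5) by the geometric mean of its two entries. A standard Gaussian has a finite moment of order $-3/4$. Hölder's inequality therefore bounds the expected remainder by $C\|z\|^{3/2}\nu^{-1/2}$. The other terms of $\bar L$ are convex. ∎

**Lemma 2 (Loss near the signal).** *Let $r_0=\Lambda^{-5}/100$ and $z=x-x^*$, with $\|z\|\le r_0$. Suppose that some $v\in V_{j_2}$ has $\max\{\|z-v\|,\|A(z-v)\|\}\le\sigma\le r_0$. Then $e=|Ax|-y$ satisfies*
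$$\|z\|\le6\|e\|+23\sigma,\qquad\langle g(x),z\rangle\ge\tfrac23\|e\|^2-5\sigma\|e\|.$$

*Proof.* Put
$$e'=\operatorname{Re}\big(\overline{\operatorname{ph}(Ax^*)}\odot Az\big),\qquad e''=\operatorname{Re}\big(\overline{\operatorname{ph}(Ax)}\odot Az\big).$$
Then $\langle g(x),z\rangle=\langle e,e''\rangle$. Let $S=\{i:|(Az)_i|>y_i/(32\Lambda)\}$. Since $\|Az\|\le3\Lambda r_0$, Assumption 2(c) gives
$$|S|\le m/\Lambda+(32\Lambda)^2\Lambda^4m\|Az\|^2\le2m/\Lambda.$$

Apply (5) at $(Ax^*)_i$ and at $(Ax)_i$. Both $|e_i-e_i'|$ and $|e_i-e_i''|$ are at most $2|(Az)_i|$ on $S$, and at most $|(Az)_i|/(32\Lambda)$ off $S$. Hence
$$\max\{\|e-e'\|,\|e-e''\|\}\le\|v\|/16+3\sigma.$$
Since $\|e'\|\ge\|v\|/4-\sigma$, we obtain $\|v\|\le\frac{16}3(\|e\|+4\sigma)$. It follows that $\|e-e''\|\le\|e\|/3+5\sigma$. These two bounds give the two claims. ∎

### A.2 Proof of Theorem 3

Write $x_t=G(\theta_t)$, $L_t=L(x_t)$, $g_t=g(x_t)$, $\nabla_t=\mathcal J(\theta_t)^Tg_t$ and $s_t=\|\theta_{t+1}-\theta_t\|$.

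**Step I: One iteration.** Suppose that $\|\theta_t-\theta_0\|\le\lambda_n^{-1/2}$ and $L_t\le\frac12$. Let $\iota=\sqrt{\lambda_n}/(16\beta)\le1/16$. The two error bounds in Assumption 1 hold with constant $\iota$ when the output is measured in $\|\cdot\|_\Sigma$. Therefore $G$ is 2-Lipschitz into this norm on the ball of Assumption 1, and
$$\tfrac12\|\Sigma^{1/2}g_t\|\le\|\nabla_t\|\le2\|\Sigma^{1/2}g_t\|.$$
Both $\|z\|$ and $\|Az\|$ are at most $\beta\|z\|_\Sigma$. Hence $s_t\le\sqrt{2L_t}/(4\beta)$. In particular, $\theta_{t+1}$ lies in the ball, and $\|x_{t+1}-x_t\|\le\sqrt{L_t}$.

Freezing the phases at $x$ gives
$$L(x+z)\le L(x)+\langle g(x),z\rangle+\tfrac12\|Az\|^2.\tag{6}$$
The increment $x_{t+1}-x_t$ differs from $-\eta\mathcal J(\theta_t)\nabla_t$ by at most $2\iota s_t$ in $\|\cdot\|_\Sigma$. Thus
$$L_t-L_{t+1}\ge(1-4\iota-2\beta^2\eta)\,\eta\|\nabla_t\|^2\ge\tfrac\eta2\|\nabla_t\|^2=\tfrac12s_t\|\nabla_t\|.\tag{7}$$
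Assumption 2(d) gives $\|\nabla_t\|^2\ge\lambda_*L_t/2$. Together with (7), this yields
$$L_{t+1}\le(1-\eta\lambda_*/4)L_t,\qquad s_t\le6\lambda_*^{-1/2}\big(\sqrt{L_t}-\sqrt{L_{t+1}}\big).\tag{8}$$

**Step II: The iterates are close to a leading eigenspace.** At a level $j\in\{j_1,j_2\}$, put
$$R_j=\varepsilon_j/\sqrt{\rho_j},\qquad D_t=R_j+\|\theta_t-\theta_0\|,\qquad\sigma_t=3\Lambda\sqrt{\rho_j}\,D_t.$$
By (4), $R_{j_2}^2\ge R_{j_1}^2\ge1/(2\rho_0)\ge4\eta$. Assumption 2(b) at $v=0$ gives $|\|y\|-1|\le2\Delta$, so $\|x_0\|\le1$.

Suppose that $\sigma_t\le1$. Then $\|\theta_t-\theta_0\|\le\lambda_n^{-1/2}$, as Step I requires. Decompose
$$x^*=x^{*\flat}+(x^*-x^{*\flat}),\qquad x_t=(x_0^\flat+x_t-x_0)+(x_0-x_0^\flat),$$
and apply $P_j$ to the first summands. By Assumption 2(a), each $z\in\{x^*,x_t,x_t-x^*\}$ has an approximant $v\in V_j$ with
$$\|v\|_\Sigma\le2D_t,\qquad\|z-v\|\le\sigma_t,\qquad\|A(z-v)\|\le\sigma_t.\tag{9}$$

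**Step III: Escape.** We work at level $j_1$. Let $T_1$ be the first time at which $L_t<r_0^2/400$. We show by induction that, up to time $T_1$, the loss is nonincreasing, $\|x_t\|\le3$, and $D_t\le\Gamma R_{j_1}$. Here $\Gamma=\Lambda^C$ is determined below and does not depend on $C_0$.

Assume these statements up to time $t$. For $C_0$ large, $\sigma_t\le3\Lambda\Gamma\Delta/Q\le\Delta$. The function $\sqrt{2L}$ is 1-Lipschitz for the seminorm $\|A\cdot\|$. So (9), Lemma 1 and Assumption 2(b) give
$$|L(x_t+v)-\bar L(x_t+v)|\le C\Delta\qquad\text{for }v\in V_{j_1},\ \|v\|\le1.\tag{10}$$
At time zero, this shows
$$L_0\le\bar L(h_0u)+C\Delta\le L_\perp-h_0h_1\alpha^2+C\Delta\le L_\perp-\alpha^2/8.$$

Now let $t<T_1$, and put $\gamma_t=\sqrt{L_\perp-L_t}\ge\alpha/3$. By (10), $\bar L(x_t)\ge L_t/2$ and $L_\perp-\bar L(x_t)\ge\gamma_t^2/2$. Thus Lemma 1 applies at $x_t$. In particular $\|x_t\|\le2$, and Step I gives $\|x_{t+1}\|\le3$ and $L_{t+1}\le L_t$.

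Take a unit vector $v\in V_{j_1}$ and $z=\pm\Delta^{2/3}v$. Comparing (6) with the last inequality of Lemma 1, and using (10), we obtain
$$|\langle g_t-\nabla\bar L(x_t),v\rangle|\le C\Lambda^2\Delta^{1/3}=C\Lambda^2Q^{-1/3}\alpha.$$
For $C_0$ large, both this error and $\sigma_t$ are arbitrarily small fractions of $L_t\gamma_t\ge cr_0^2\alpha$. By Lemma 1, the approximant $v$ of either $x_t$ or $x^*$ therefore satisfies $|\langle g_t,v\rangle|\ge cL_t\gamma_t$. Since $\|v\|_\Sigma\le2D_t$,
$$\|\nabla_t\|\ge c\,L_t\gamma_t/D_t.\tag{11}$$

Because $L_t+\gamma_t^2=L_\perp$, we have $1/(L_t\gamma_t)\le C(1/L_t+1/\gamma_t)$. Also $L_t-L_{t+1}=\gamma_{t+1}^2-\gamma_t^2$. If $\gamma_{t+1}\le2\gamma_t$, then (7) and (11) give
$$s_t\le CD_t\Big(\frac{L_t-L_{t+1}}{L_t}+\gamma_{t+1}-\gamma_t\Big).$$
If $\gamma_{t+1}>2\gamma_t$, the same bound holds, since (7) gives $s_t\le\sqrt{2\eta}\,\gamma_{t+1}\le2R_{j_1}(\gamma_{t+1}-\gamma_t)$.

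We now sum the inequalities $\log(D_{t'+1}/D_{t'})\le s_{t'}/D_{t'}$ over $t'\le t$. We bound the last relative decrease of the loss by 1, and each earlier one by $\log(L_{t'}/L_{t'+1})$. The result is
$$\log(D_{t+1}/R_{j_1})\le C\big(2+\log(400/r_0^2)\big)\le\log\Gamma.$$
This determines $\Gamma$ and closes the induction.

By (8), $T_1$ is finite. By (10) and Lemma 1, $\operatorname{dist}(x_{T_1},x^*)\le r_0$. The assumptions are invariant under $x^*\to-x^*$, so we may assume that $\|x_{T_1}-x^*\|\le r_0$.

**Step IV: Local descent.** From now on we work at level $j_2$, and we drop this index. For $t\ge T_1$ we maintain, by induction,
$$\|x_t-x^*\|\le r_0,\qquad D_t\le C\Lambda\Gamma\sqrt\kappa\,R.\tag{12}$$
The second bound gives $\sigma_t\le C\Lambda^2\Gamma\sqrt\kappa\,\varepsilon\le r_0/46$. So Step I and Lemma 2 apply at time $t$, and
$$\|x_{t+1}-x^*\|\le10\sqrt{L_t}+23\sigma_t\le r_0.$$
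It remains to propagate the bound on $D_t$.

Choose $\theta^*$ with $J(\theta^*-\theta_0)=x^{*\flat}-x_0^\flat$ and $\|\theta^*-\theta_0\|\le\sqrt2R$. Assumptions 1 and 2(a) give
$$\big\|A\big(\mathcal J(\theta_t)(\theta_t-\theta^*)-(x_t-x^*)\big)\big\|\le\Lambda\varepsilon+2\iota\beta D_t\le\sigma_t.$$
By Lemma 2,
$$\langle\nabla_t,\theta_t-\theta^*\rangle\ge\tfrac43L_t-6\sigma_t\sqrt{2L_t}\ge L_t-54\sigma_t^2.$$

Define $\Phi_t=R^2+\|\theta_t-\theta^*\|^2+2\eta L_t$. Then $D_t^2\le7\Phi_t$, and Step III gives $\Phi_{T_1}\le C\Gamma^2R^2$. Expanding the square and using $s_t^2\le2\eta(L_t-L_{t+1})$ from (7), we obtain
$$\Phi_{t+1}\le(1+C\eta\Lambda^2\rho)\Phi_t-2\eta L_t.$$
Let $T_2=T_1+\lceil1/(\eta\Lambda^2\rho)\rceil$. Up to time $T_2$, the recursion gives $\Phi_t\le C\Gamma^2R^2$, which preserves (12). Summing the recursion and using that the loss is nonincreasing gives
$$L_{T_2}\le C\Lambda^2\Gamma^2\rho R^2.$$

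**Step V: Interpolation.** For $t\ge T_2$, the second inequality in (8) telescopes:
$$\sum_{t'=T_2}^ts_{t'}\le6\sqrt{L_{T_2}/\lambda_*}\le C\Lambda\Gamma\sqrt\kappa\,R.$$
Hence (12) holds for all $t\ge T_1$, and the iterates converge. The geometric decay of the loss is (8). Letting $t\to\infty$ in Lemma 2 gives
$$\|x_\infty-x^*\|\le C\Lambda^2\Gamma\sqrt\kappa\,\varepsilon\le Q\sqrt\kappa\,\varepsilon.\qquad∎$$

## Appendix B. Proof of Theorem 1

Assumption 1 is trivial for a linear generator. We verify Assumption 2 with $\Lambda$ a large numerical constant and $\lambda_*=\lambda_{16m}$.

We use two standard facts about a real standard Gaussian $m_1\times m_2$ matrix $X$ [HMT11, Props. 10.1 and 10.3; Ve12, Cor. 5.35]. For fixed $Z$, each of the following holds with probability at least $1-2e^{-t^2/2}$:
$$\|XZ\|\le(\sqrt{m_1}+t)\|Z\|+\|Z\|_F,\qquad\sigma_{m_1}(X)\ge\sqrt{m_2}-\sqrt{m_1}-t.\tag{13}$$
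In the complex case we apply them to the stacked real and imaginary parts.

**Verifying (a).** This is the first bound in (13), with $t=\sqrt m$.

**Verifying (d).** Let $W$ have columns $w_1,\dots,w_{16m}$. The second bound in (13), with $t=\sqrt m$, gives $\|W^T\operatorname{Re}A^*r\|\ge\|r\|$ for all $r$. Now use $\Sigma\succeq\lambda_{16m}WW^T$.

**Verifying (c).** Each $y_i$ is below the threshold with probability at most $\Lambda^{-2}$, so Hoeffding's inequality gives the first claim.

Now let $W$ have columns $w_1,\dots,w_{j_2}$. The two upper bounds follow from (13) with $t=\sqrt m/400$, and a union bound over the at most $(e\Lambda/2)^{2m/\Lambda}$ sets $S$.

For the lower bound, let $\psi(z)=z/\sqrt{1+|z|^2}$, and put
$$\Psi=\operatorname{diag}\psi(\sqrt mAx^*),\qquad H=\operatorname{Re}(\bar\Psi AW).$$
Since $\psi(z)$ is $\operatorname{ph}(z)$ times a number in $[0,1]$, it suffices to show $H^TH\succeq I/16$.

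For a standard Gaussian $Z$, the Cauchy–Schwarz inequality gives $\mathbb E|\psi(Z)Z|^2\ge\frac12$. It also gives $\mathbb E|\psi(Z)|^2\ge\frac14$ in the real case and $\ge\frac13$ in the complex case. Splitting a vector into its components along and orthogonal to $x^*$ then shows $\mathbb EH^TH\succeq I/6$. So it is enough to have
$$\|H^TH-\mathbb EH^TH\|\le1/10.\tag{14}$$
The rows of $\sqrt mH$ are independent with bounded subgaussian norm. Hence (14) holds with probability $1-2e^{-cm}$ when $j_2\le cm$ [Ve12, Rem. 5.40].

**Verifying (b).** For fixed $v$ with $\|v\|\le5$, the variable $\sqrt{2L(v)}$ is a $C/\sqrt m$-Lipschitz function of the Gaussian entries, and its second moment is $2\bar L(v)$. Gaussian concentration gives $|L(v)-\bar L(v)|\le\Delta/2$ with probability $1-Ce^{-cm\Delta^2}$.

Take a union bound over a $c\Delta/\Lambda$-net of the ball, which has at most $(C\Lambda/\Delta)^{j_1}$ points. Extend to the whole ball using $\|Av\|\le\Lambda\|v\|$. Since $j_1\le c\alpha^7m$, the failure probability is at most $Ce^{-c\alpha^6m}$.

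Theorem 3 now gives the result. ∎

## Appendix C. Proofs for convolutional generators

From here on, constants may depend on $d,b,s,\delta$. Each of the finitely many events below has probability at least $1-\delta/100$.

### C.1 The spectrum

Let $\Sigma=\mathbb E\,\mathcal J(\tilde\theta)\mathcal J(\tilde\theta)^T$, and let $K$ be the covariance of the centered vector $G(\tilde\theta)$.

For standard real Gaussians $Z,Z'$ with correlation $z$, write $\operatorname{Cov}(\operatorname{ReLU}Z,\operatorname{ReLU}Z')=\sum_{l\ge1}q_lz^l$. The derivative of this function is $\mathbb P(Z,Z'>0)=\frac14+\frac{\arcsin z}{2\pi}$. Thus $q_1=\frac14$, $q_l\asymp l^{-5/2}$ for even $l$, and the other coefficients vanish.

Both $\Sigma$ and $K$ are convolutions. Their eigenvalues at frequency $\xi$ are
$$\lambda(\xi)=\sum_llq_l\pi_l(\xi),\qquad K(\xi)=\sum_lq_l\pi_l(\xi),\qquad\pi_l(\xi)=\frac1n\sum_\tau\chi(\tau)^l\cos(2\pi\xi\cdot\tau).$$
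By the Schur product theorem, each $\pi_l$ is a probability distribution on the frequencies. In particular, $\operatorname{tr}\Sigma=\frac12$.

**Lower bounds.** Let $l$ be even. By (3), $\chi(\tau)^l\ge\frac34$ when $|\tau|^2\le1/(4bl)$, and also $\chi(\tau)^l\le e^{-l|\tau|^2/b}$ for all $\tau$. Hence
$$\frac1n\sum_\tau\chi(\tau)^l\ge cl^{-d/2},\qquad\frac1n\sum_\tau|\tau|^2\chi(\tau)^l\le Cl^{-d/2-1}.$$
Using $\cos z\ge1-z^2/2$, we find $\pi_l(\xi)\ge cl^{-d/2}$ whenever $l\ge C|\xi|^2$. Summing over such $l$ gives
$$\lambda(\xi)\ge c(1+|\xi|)^{-d-1},\qquad K(\xi)\ge c(1+|\xi|)^{-d-3}.\tag{15}$$

**Upper bounds.** Let $\tau$ be a one-pixel shift along an axis. Then
$$\sum_\xi\pi_l(\xi)\big(1-\cos(2\pi\xi\cdot\tau)\big)=1-\chi(\tau)^l\le lb/N^2.$$
Since $1-\cos2\pi z\ge8z^2$ for $|z|\le\frac12$, we get $\sum_\xi|\xi|^2\pi_l(\xi)\le Cl$. Therefore
$$\sum_\xi(1+|\xi|)^2K(\xi)\le C,\qquad\sum_{|\xi|>r}\lambda(\xi)\le C\sum_ll^{-3/2}\min\{1,l/r^2\}\le C/r.\tag{16}$$

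After sorting the eigenvalues, (15) and (16) yield
$$\lambda_j\asymp j^{-1-1/d},\qquad\rho_j\le Cj^{-1-1/d}\quad(1\le j\le m).\tag{17}$$
In particular, $\lambda_n\ge cn^{-2}$. Also $\rho_0\le1$, so $\beta\le\Lambda$.

### C.2 The initial image

By (16) and Markov's inequality, the Fourier transform $\hat G$ of $G(\tilde\theta)$ satisfies $\sum_\xi(1+|\xi|)^2|\hat G(\xi)|^2\le C$.

For a unit vector $z$, the variable $\sqrt k\langle G(\tilde\theta),z\rangle$ is a sum of $k$ independent, centered, 1-Lipschitz functions of Gaussian vectors. Each has variance $z^TKz$ and a bounded third moment. The Berry–Esseen theorem gives
$$\mathbb P\big(|\langle G(\tilde\theta),z\rangle|\le\epsilon\sqrt{z^TKz}\big)\le\epsilon+C(z^TKz)^{-3/2}k^{-1/2}.$$
Apply this to the constant image and to $x^*$. By (15), their variances are at least $c$ and at least $c\mu\ge cn^{-4}$, respectively. We conclude that
$$c\le\|G(\tilde\theta)\|\le C,\qquad u\text{ is }(1,C)\text{-smooth},\qquad|\langle u,x^*\rangle|\ge\alpha:=c\sqrt\mu.$$

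By (15), and since $2s\le d+1$,
$$\frac{\rho_j}{\rho_j+\lambda(\xi)}\le C\rho_j^{2s/(d+1)}(1+|\xi|)^{2s}.$$
Together with (17) and $p\ge1$, this gives
$$\varepsilon_j\le C(p/j)^{s/d}\qquad(1\le j\le m).\tag{18}$$

### C.3 Verifying Assumption 1

Take $J=\mathcal J(\theta_0)=\mathcal J(\tilde\theta)$. The matrix $JJ^T$ is an average of $k$ independent matrices whose entries are bounded by $1/n$. Hence $\mathbb E\|JJ^T-\Sigma\|_F^2\le1/k$, and Markov's inequality gives $\Sigma/2\preceq JJ^T\preceq2\Sigma$.

Next let $\|\theta-\theta_0\|\le2\lambda_n^{-1/2}$. The rows of $U$ have squared norm $1/n$. So $\|\mathcal J(\theta)-J\|_F^2$ equals the fraction of the $nk$ units whose activation pattern differs between $\theta$ and $\theta_0$.

Fix $\epsilon>0$. For every such unit, at least one of the following holds.

- Its entry of $\sqrt nU\tilde\theta^i$, which is standard Gaussian, has modulus at most $\epsilon$. By Markov's inequality, these units form a fraction of at most $C\epsilon$.
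- Its entry of $\sqrt nU(\theta^i-\theta^i_0)$ has modulus at least $\omega\epsilon$. Since $\|U\|\le1$, there are at most $4n/(\lambda_n\omega^2\epsilon^2)$ such units.

Under Assumption 2(b) we have $\|y\|\ge\frac12$, and so $\omega\ge c$. Therefore, uniformly over the ball,
$$\|\mathcal J(\theta)-J\|^2\le C\epsilon+\frac{C}{k\lambda_n\epsilon^2}.$$
Choose $\epsilon=c(\lambda_n/\Lambda)^2$. The first bound of Assumption 1 then holds once $k\ge C\Lambda^6n^{14}$. This follows from $k\ge Cn^{15}$, because $\Lambda\le C\log^4n$ in both parts of Theorem 2. The second bound follows by integrating along the segment from $\theta'$ to $\theta$.

### C.4 Proof of Theorem 2(a)

Condition on $\tilde\theta$, and take $\Lambda,j_1,j_2,\lambda_*$ as in Theorem 1. Appendix B gives Assumption 2.

Since $7+3d/s\le10d/s$, the condition $m\ge C\bar p$ implies $j_1\ge Cp\alpha^{-3d/s}$. So (18) gives $\varepsilon_{j_1}\le\Delta/Q$. By (17) and (18), $\kappa\le C$ and
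$$\sqrt\kappa\,\varepsilon_{j_2}\le C(p/m)^{s/d}\le1/Q.$$
Theorem 3 completes the proof. ∎

### C.5 Proof of Proposition 1

Let $V$ be spanned by the $4m$ lowest nonconstant trigonometric basis functions, and let $Z$ be uniform on its unit sphere. Put
$$x^*=\sqrt{1-\epsilon^2}\,\mathbf 1/\sqrt n+\epsilon Z,\qquad\epsilon=c_d(p/m)^{s/d}\le\tfrac12.$$
For small $c_d$, this signal is $(s,p)$-smooth and has $\mu\ge\frac34$.

Given $A$, let $P$ project onto a $2m$-dimensional subspace of $V\cap\ker A$. Replacing $Z$ by $Z-2PZ$ preserves both the prior and the data. With probability $\frac12$ we have $\|PZ\|^2\ge\frac12$, and then the two signals are at distance at least $\sqrt2\epsilon$. On this event, any estimate has error at least $\epsilon/\sqrt2$ for one of them. Averaging over the prior proves the claim. ∎

## Appendix D. Proofs for coded diffraction (proof of Theorem 2(b))

The rows of $A$ are now dependent. We use three published results.

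1. **Gaussian matrix series** [Tr15, Thm. 4.1.1]. Let $X$ be a linear function of a standard Gaussian vector, with at most $2n$ rows and columns. Integrating the tail bound gives
$$(\mathbb E\|X\|^4)^{1/2}\le C\log n\cdot\max\{\|\mathbb EXX^*\|,\|\mathbb EX^*X\|\}.$$
2. **The Maurey–Pisier inequality** [Pi86, Thm. 2.2]. Let $f$ be a smooth map into a finite-dimensional normed space, and let $\zeta'$ be an independent copy of $\zeta$. For $q\ge1$,
$$\mathbb E\|f(\zeta)-\mathbb Ef\|^q\le(\pi/2)^q\,\mathbb E\|Df(\zeta)\zeta'\|^q.$$
3. **Entropy of sparse vectors** [RV08; FR13, proof of Lem. 12.36]. Let $X$ have at most $n$ rows and columns, with entries of modulus at most $\sqrt2$. In the seminorm $\|X\cdot\|_\infty$, the $r$-sparse vectors of the unit ball have Dudley entropy integral at most $C\sqrt r\log^2n$.

Take the $w_i$ to be the real trigonometric basis, with the sine and cosine of each frequency adjacent. Then $n\|w_i\|_\infty^2\le2$. We choose, in this order,
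$$\Lambda=C\log^4n,\quad j_1=\lceil Cp(Q/\Delta)^{d/s}\rceil,\quad j_2=\Big\lfloor\frac{cm}{B\log^4n}\Big\rfloor,\quad M=\lceil Cm\log^2n\rceil,\quad\lambda_*=\lambda_M.$$
The hypotheses on $m$ ensure that $j_1\le j_2$, that $M\le n$, and that
$$m\ge Cj_1(j_1+B)\Delta^{-2}\log(\Lambda/\Delta).\tag{19}$$

Let $f_\tau$ denote the columns of $F$, and recall that $FF^*=nI$. For a fixed real matrix $Z$ with rows $Z_\tau^T$, we have $AZ=m^{-1/2}\sum_\tau\zeta_\tau f_\tau Z_\tau^T$. Result 1 gives
$$(\mathbb E\|AZ\|^4)^{1/2}\le C\log n\cdot\max\Big\{\|Z\|^2,\ \frac nm\max_\tau\|Z_\tau\|^2\Big\}.\tag{20}$$
Bounds in expectation are converted to bounds in probability by Markov's inequality.

**Verifying (a).** Apply (20) to $Z=(I-P_j)\Sigma^{1/2}$, whose rows have squared norm at most $\frac2n\sum_{i>j}\lambda_i$. For the fixed vectors, use $\mathbb E\|Az\|^2=\|z\|^2$.

**Verifying (c), upper bounds.** The expected number of small $y_i$ is at most $m\Lambda^{-2}$. Let $W$ have columns $w_1,\dots,w_{j_2}$. By (20), $(\mathbb E\|AW\|^4)^{1/2}\le C\log n$.

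For the row subsets, consider the Gaussian process $\operatorname{Re}\langle r,AWv\rangle$, indexed by unit vectors $v$ and $(2m/\Lambda)$-sparse unit vectors $r$. Its increments have standard deviation at most
$$m^{-1/2}\big(\|F^*(r-r')\|_\infty+\|\sqrt nW(v-v')\|_\infty\big).$$
By Dudley's inequality and result 3, its expected supremum is at most
$$C\log^2n\,\big(\Lambda^{-1/2}+\sqrt{j_2/m}\big).$$
Our choices of $\Lambda$ and $j_2$ make this an arbitrarily small constant.

**Verifying (c), lower bound.** The reduction to (14) in Appendix B used only the distribution of a single row. So it remains to prove (14).

Let primes denote derivatives in the direction $\zeta'$. Result 2 gives $\mathbb E\|H^TH-\mathbb EH^TH\|\le\pi\,\mathbb E(\|X_1\|+\|X_2\|)$, where
$$X_1=H^T\bar\Psi A'W,\qquad X_2=H^T\operatorname{Re}(\overline{\Psi'}AW).$$
Let $\Theta$ be the largest modulus of an entry of $\sqrt mAW$. For $q=O(\log n)$, its $L^q$ norm is $O(\sqrt{\log n})$. Write $\mathbb E'$ for expectation over $\zeta'$.

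*The term $X_1$.* We have
$$\|\mathbb E'X_1X_1^*\|\le\frac{2j_2}m\|AW\|^2,\qquad\|\mathbb E'X_1^*X_1\|\le j_2\max_{\tau,l}|Z_{\tau l}|^2,\qquad Z_{\tau l}=m^{-1/2}(H^T\bar\Psi f_\tau)_l.$$
Each $Z_{\tau l}$ is an odd function of $\zeta$, so it has mean zero. Now $|\psi|\le1$, the map $\psi$ is 1-Lipschitz, and $\zeta\mapsto Az$ has norm at most $\sqrt{n/m}\,\|z\|_\infty$. It follows that the derivative of $Z_{\tau l}$ has norm at most $C\sqrt{B/m}\,(1+\Theta)$.

Result 2 with $q=2+\log n$ therefore gives $\mathbb E\max_{\tau,l}|Z_{\tau l}|^2\le CB\log^2n/m$. By result 1,
$$\mathbb E\|X_1\|^2\le CBj_2\log^3n/m.$$

*The term $X_2$.* Given $\zeta$, this matrix is linear in the real and imaginary parts of $\sqrt mA'x^*$, whose joint covariance is at most $BI$. The two variance matrices in result 1 are monotone in this covariance. We may therefore bound them as if the coordinates were independent with variance $B$.

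The coefficient of each coordinate has the form $H_i\operatorname{Re}(c_i(AW)_i)^T$ with $|c_i|\le1$, where $H_i$ and $(AW)_i$ are $i$-th rows. These rows have squared norm at most $j_2\Theta^2/m$. So both variance matrices have norm at most $2Bj_2\Theta^2\|AW\|^2/m$. Result 1 and the Cauchy–Schwarz inequality give
$$\mathbb E\|X_2\|^2\le CBj_2\log^3n/m.$$

By the choice of $j_2$, these two bounds prove (14).

**Verifying (b).** For $v\in V_{j_1}$ we have $n\|v\|_\infty^2\le2j_1\|v\|^2$. Hence, for $\|v\|\le5$, the variable $\sqrt{2L(v)}$ is $C\sqrt{(j_1+B)/m}$-Lipschitz in $\zeta$. By (19), the net argument of Appendix B applies.

**Verifying (d).** Now let $W$ have columns $w_1,\dots,w_M$. Because sines and cosines are adjacent, its rows satisfy $M-1\le n\|W_\tau\|^2\le M+1$. Let $Y\in\mathbb R^{2m\times M}$ stack the real and imaginary parts of $AW$. It suffices to show $YY^T\succeq I$.

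For $r\in\mathbb C^m$,
$$\mathbb E\|W^T\operatorname{Re}A^*r\|^2=\frac1{2m}\sum_\tau\|W_\tau\|^2|(F^*r)_\tau|^2\ge\frac{M-1}{2m}\|r\|^2.$$
Thus $\mathbb EYY^T\succeq\frac{M-1}{2m}I$.

By result 2, $\mathbb E\|YY^T-\mathbb EYY^T\|\le\pi\,\mathbb E\|A'WY^T\|$. We apply (20) conditionally on $\zeta$, with $Z=WY^T$. The two quantities in (20) are bounded as follows.

- We have $\mathbb E\|Z\|^2\le\mathbb E\|AW\|^2\le C(M/m)\log n$, again by (20).
- We have $\|Z_\tau\|=\|AWW_\tau\|$, and the entries of $\sqrt mAWW_\tau$ are Gaussian with variance at most $2M/n$. Hence $\mathbb E\max_\tau\|Z_\tau\|^2\le C(M/n)\log n$.

It follows that
$$\mathbb E\|YY^T-\mathbb EYY^T\|\le C\sqrt{M/m}\,\log n.$$
By the choice of $M$, this is an arbitrarily small fraction of $M/m$. This proves (d).

**Concluding the proof.** Assumption 1 was verified in Section C.3. By (18) and the choice of $j_1$, we have $\varepsilon_{j_1}\le\Delta/Q$. By (17), $\kappa\le C(M/j_2)^2$. Hence, by (18),
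$$Q\sqrt\kappa\,\varepsilon_{j_2}\le C(B\log n)^C(p/m)^{s/d}.$$
The right-hand side is at most 1 when the constant in the lower bound on $m$ is large enough. Theorem 3 now gives Theorem 2(b). ∎
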